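\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in]}{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Size}{\mathtt{Size}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Soft rank tests under the null:\\ worst-case size and sharp distribution-free thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank energy has a critical value that does not depend on the data distribution. Its entropy-regularized version, the soft rank energy (sRE), is not distribution-free, but its null mean is never larger. We ask how often the sRE can exceed the critical value of the rank energy under the null. Suppose that the dimension $d$ tends to infinity and that the sample size grows faster than $\sqrt d$. We prove that, for every nominal level $\alpha<1/2$ and every regularization, the worst-case size converges to $\max\{\alpha,\alpha_*\}$, where
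\[
\alpha_*=\pr(\chi_1^2>1+\sqrt2)=0.1202\ldots
\]
Tests at nominal levels $5\%$ and $0.1\%$ therefore both have limiting size $12\%$. Mixtures of two centered Gaussians attain this value. We also find the smallest threshold that is valid for all distributions, and we extend both results to the soft rank maximum mean discrepancy. Finally, we construct a characteristic kernel for which the original critical value is asymptotically valid at every level below $1/2$, uniformly over all distributions.
\end{abstract}

\section{Introduction}

A rank test on the real line can be calibrated before any data are seen, because under the null the ranks form a uniformly random permutation. Optimal transport extends this property to $\mathbb R^d$ by matching the observations with fixed reference points \cite{cghh,hallin}. Deb and Sen \cite{debsen} used this construction to define the \emph{rank energy}, a consistent and exactly distribution-free two-sample statistic.

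Masud, Werenski, Murphy and Aeron \cite{masud} replaced the matching by an entropic transport plan. The resulting \emph{soft rank energy} (sRE) and \emph{soft rank maximum mean discrepancy} (sRMMD) are differentiable, cheap to compute and quickly convergent. Their null laws depend on the data distribution. In simulations this dependence is weak for small regularization \cite{lyu,werenski}, which is one motivation for using them in change point detection, where one wants to fix a threshold in advance.

Soft ranks are averages of hard ranks, so one might expect the hard threshold to be conservative for them. The null mean of the sRE supports this expectation (Proposition \ref{prop:mean}). We show that the upper tail does not, and we determine how large the error can be. Our contributions are the following.

\begin{itemize}
\item[\textbf{(C1)}] We compute the high-dimensional limit of the worst-case size of the sRE at the critical value of the rank energy (Theorem \ref{thm:main}). It is $\max\{\alpha,0.1202\ldots\}$. The theorem also treats the sRMMD, with an explicit constant depending on the kernel.
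\item[\textbf{(C2)}] We find the first-order asymptotics of the smallest threshold that is valid for every null distribution (Theorem \ref{thm:threshold}).
\item[\textbf{(C3)}] We trace the excess to the distances of the soft ranks from the center of the cube. Removing their contribution leaves a characteristic kernel, for which the hard threshold is asymptotically valid (Theorem \ref{thm:repair}).
\item[\textbf{(C4)}] We show that the hard threshold also fails in each fixed dimension, at all sufficiently small levels (Theorem \ref{thm:fixed}).
\end{itemize}

\paragraph{Paper outline:} Section \ref{sec:background} recalls the statistics and earlier work. Section \ref{sec:defs} defines the worst-case size and the asymptotic regime. Section \ref{sec:results} states the results, and Section \ref{sec:applications} evaluates them for common kernels. The proofs are in the supplement.

\paragraph{Notation:} We write $\|\cdot\|$ for a Euclidean or Hilbert norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The variables $G,G',G_j$ are independent standard normals, $\Phi$ is their distribution function, and $\bar\Phi=1-\Phi$. We put $S(x)=\pr(G^2>x)$ and define $z_\alpha,x_\alpha$ by $\bar\Phi(z_\alpha)=S(x_\alpha)=\alpha$. The arrow $\Rightarrow$ denotes convergence in distribution. Constants in $\lesssim$ and $O(\cdot)$ may depend on the kernel and on the constants in Definition \ref{def:regime}, but never on the data distribution or the regularization.

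\section{Background on Rank Energy and Soft Rank Energy}\label{sec:background}

\subsection{Sample Ranks and Soft Ranks}

Let $Z_1,\dots,Z_N$ be the pooled sample $X_1,\dots,X_m,Y_1,\dots,Y_n$, where $N=m+n$. Fix distinct reference points $U_1,\dots,U_N\in[0,1]^d$. For $\varepsilon>0$, let $\Pi$ be the unique doubly stochastic matrix minimizing
\begin{equation}\label{eq:eot}
\sum_{i,k}\Pi_{ik}\Big(\tfrac12\|Z_i-U_k\|^2+\varepsilon\log\Pi_{ik}\Big).
\end{equation}
It is obtained from the matrix $(e^{\langle Z_i,U_k\rangle/\varepsilon})$ by rescaling rows and columns. The \emph{soft rank} of $Z_i$ is $R_i=\sum_k\Pi_{ik}U_k$. The hard ranks are obtained by taking $\varepsilon=0$ and an optimal permutation matrix. The same sample is used to compute the ranks and the statistic, as in \cite{lyu,werenski} and in the experiments of \cite{masud}.

We standardize by setting
\[
u_k=\sqrt{12/d}\,\big(U_k-\tfrac12\one\big),\qquad r_i=\sum_k\Pi_{ik}u_k .
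\]
Let $c_i=\sqrt{n/(mN)}$ for $i\le m$ and $c_i=-\sqrt{m/(nN)}$ for $i>m$. Then $\sum c_i=0$ and $\sum c_i^2=1$.

\begin{definition}\label{def:stat}
A \emph{profile} is a function $\gamma(a)=\int_0^\infty(1-e^{-ta})\,d\mu(t)$ on $[0,\infty)$, with $\mu$ a nonzero positive measure on $(0,\infty)$, such that $\gamma(a)\lesssim\sqrt a$. The associated soft rank statistic is
\begin{equation}\label{eq:W}
W=-\sum_{i,j}c_ic_j\,\gamma(\|r_i-r_j\|^2).
\end{equation}
The same expression evaluated at the hard ranks is denoted by $W_0$.
\end{definition}

The \emph{energy profile} $\gamma(a)=\sqrt a$ gives $W=\sqrt{12/d}\,\frac{mn}{N}\,\mathtt{sRE}^2$. If $\mu$ is a probability measure with finite support, then $W=\frac{mn}{N}\,\mathtt{sRMMD}^2$ for a Gaussian mixture kernel with bandwidths proportional to $\sqrt d$.

Under the null hypothesis the $Z_i$ are i.i.d.\ from some $P\in\mathcal P_{ac}(\mathbb R^d)$, the set of absolutely continuous laws. The hard ranks are then a uniformly random permutation of the reference points \cite{debsen}. Hence the \emph{hard critical value}
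\[
q_\alpha=\inf\{q:\pr(W_0>q)\le\alpha\}
\]
does not depend on $P$.

\subsection{Earlier Work on Calibration}

The closest work is \cite{lyu,werenski}. Both papers simulate the null law of the sRE for several distributions. The second also bounds the difference between the population sRE and the population rank energy as $\varepsilon\to0$. Both population quantities vanish under the null, so that bound does not control the size of the test. The limit theory for entropic maps and for tests built from them \cite{goldfeld,ma} concerns a fixed dimension and a fixed or locally perturbed distribution. We know of no earlier result on the worst-case size of a soft rank test at the hard threshold.

The ordinary energy and MMD statistics have been studied in high dimension by expanding the kernel around the typical interpoint distance \cite{zhu,gao,yan}. We borrow this idea. It does not apply directly, because distances between soft ranks need not concentrate. The power of the hard rank energy in high dimension is examined in \cite{ghosh}.

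We will use the following inequality. It was applied to the calibration of distance covariance in \cite{srb}.

\begin{theorem}[Sz\'ekely--Bakirov \cite{sb}]\label{thm:sb}
Let $Q=\sum_j\lambda_jG_j^2$ be a finite sum with $\lambda_j\ge0$. Then $\pr(Q>x\,\E Q)\le S(x)$ whenever $S(x)\le0.215$, and in particular for all $x\ge1.54$.
\end{theorem}

\section{The Worst-Case Size of a Soft Rank Test}\label{sec:defs}

\begin{definition}
For fixed $m,n,d,\varepsilon$ and reference points, the \emph{worst-case size} at threshold $q$ and the \emph{smallest valid threshold} at level $\alpha$ are
\[
\Size(q)=\sup_{P\in\mathcal P_{ac}(\mathbb R^d)}\pr_P(W>q),\qquad
q_\alpha^*=\inf\{q:\Size(q)\le\alpha\}.
\]
\end{definition}

A permutation test based on $W$ is always valid, but its threshold has to be recomputed for each data set. The quantities above describe thresholds chosen in advance.

\begin{definition}\label{def:regime}
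Let $D=(\langle u_k,u_l\rangle)_{k,l}-I_N$. A sequence of problems is \emph{regular} if $d\to\infty$, $N/\sqrt d\to\infty$, the ratio $m/N$ stays bounded away from $0$ and $1$, and
\begin{itemize}
\item[(R1)] $N^{-1}\sum_kD_{kk}^4+N^{-2}\sum_{k,l}D_{kl}^4=O(d^{-2})$;
\item[(R2)] $\|D\|_F^2=(1+o(1))N^2/d$;
\item[(R3)] $|\tr D|+\|D\|_{op}=o(N/\sqrt d)$.
\end{itemize}
The profile is fixed along the sequence, while $\varepsilon>0$ may vary arbitrarily.
\end{definition}

Conditions (R1)--(R3) involve only the reference points. They hold for the standard random choice.

\begin{proposition}\label{prop:iid}
If the $U_k$ are i.i.d.\ uniform on $[0,1]^d$ and $d,N\to\infty$, then (R1)--(R3) hold with $O_P$ and $o_P$ in place of $O$ and $o$. Consequently, under the stated conditions on $m,n,d$, the limits in Theorems \ref{thm:main}--\ref{thm:repair} hold in probability over the draw of the reference points.
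\end{proposition}

The kernel will enter the answers only through the number
\begin{equation}\label{eq:kappa}
\kappa=\frac{\gamma(2)}{2\gamma(1)-\gamma(2)}\in(1,\infty).
\end{equation}
For the energy profile, $\kappa=1+\sqrt2$.

\section{Properties of Soft Rank Tests under the Null}\label{sec:results}

\subsection{Size at the Hard Critical Value}

We begin with the fact that makes the hard critical value look safe.

\begin{proposition}\label{prop:mean}
For the energy profile, $\E W\le\E W_0$ under the null, for all $m,n,d,\varepsilon$ and $P$.
\end{proposition}

Our main result describes the upper tail.

\begin{theorem}\label{thm:main}
Let $0<\alpha<1/2$ and $\kappa>1.54$. Along every regular sequence,
\[
\Size(q_\alpha)\longrightarrow\max\{\alpha,S(\kappa)\}.
\]
In particular, the worst-case size of the soft rank energy converges to $\max\{\alpha,S(1+\sqrt2)\}$. For every profile, without restriction on $\kappa$, one has $\liminf\Size(q_\alpha)\ge\max\{\alpha,S(\kappa)\}$.
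\end{theorem}

The proof is in Section \ref{sec:mainproof}. The constant arises as follows. In high dimension the points $u_k$ lie near the unit sphere and are nearly orthogonal, so $W_0=\gamma(2)+O_P(d^{-1/2})$. Suppose that a fraction $p$ of the data forms a tight cluster and that the rest is widely spread. The points of the cluster share the average of many reference points as their soft rank, and this average is near the origin. One then finds
\[
W\approx\gamma(2)\Big(1-p+\frac{p(1-p)}{\kappa}\,G^2\Big).
\]
The mean has decreased by an amount of order $p$, but a fluctuation of the same order has appeared. When $d^{-1/2}\ll p\ll1$, the test rejects essentially when $G^2>\kappa$, whatever its nominal level. Most of the proof consists of showing that no other distribution does worse.

\begin{remark}
The upper bounds in Theorems \ref{thm:main}--\ref{thm:repair} use only that the data are exchangeable and that $\Pi$ is a doubly stochastic matrix computed symmetrically from the pooled sample. They require no moments. They also cover other regularizers, and choices of $\varepsilon$ that depend on the pooled sample.
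\end{remark}

The condition $N/\sqrt d\to\infty$ is optimal up to a logarithmic factor.

\begin{proposition}\label{prop:growth}
Take the energy profile, i.i.d.\ uniform reference points, $m=n\to\infty$ and $N^2\log N=o(d)$. Then $\Size(q_\alpha)\ge e^{-2}-o_P(1)$ for every $\alpha\in(0,1)$. Here $e^{-2}=0.135\ldots>S(1+\sqrt2)$.
\end{proposition}

\subsection{The Smallest Valid Threshold}

\begin{theorem}\label{thm:threshold}
Let $0<\alpha\le0.21$ and $x=\max\{x_\alpha,\kappa\}$. For every profile and along every regular sequence,
\[
\frac{q_\alpha^*}{q_\alpha}\longrightarrow\tau(x)\triangleq\frac{(\kappa+x)^2}{4\kappa x}.
\]
\end{theorem}

The proof is in Section \ref{sec:thresholdproof}. The limit exceeds $1$ exactly when $\alpha<S(\kappa)$. In that case the required correction is larger than the null fluctuations of $W_0$ by a factor of order $\sqrt d$.

\subsection{A Kernel That Restores the Level}

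One can keep the threshold and change the kernel instead. Define
\begin{equation}\label{eq:Kcirc}
K^\circ(r,r')=\gamma(\|r\|^2+\|r'\|^2)-\gamma(\|r-r'\|^2),\qquad
W^\circ=\sum_{i,j}c_ic_jK^\circ(r_i,r_j),
\end{equation}
and let $\Size^\circ$ be the worst-case size of $W^\circ$. For the energy profile,
\[
K^\circ(r,r')=\sqrt{\|r\|^2+\|r'\|^2}-\|r-r'\|.
\]

\begin{theorem}\label{thm:repair}
For every profile the following hold.
\begin{enumerate}
\item[(a)] The kernel $K^\circ$ is positive definite, Lipschitz in each argument, and characteristic on every compact set.
\item[(b)] For every $0<\alpha<1/2$, along every regular sequence, $\Size^\circ(q_\alpha)\to\alpha$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:repairproof}. By (a), $W^\circ$ is a scaled squared sRMMD whose kernel satisfies the hypotheses of the convergence theorem for the sRMMD in \cite{masud}. It uses the same soft ranks as $W$ and has the same computational complexity. The threshold in (b) is the unchanged critical value of $W_0$.

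\subsection{Fixed Dimension}

\begin{theorem}\label{thm:fixed}
Fix $d\ge1$ and take the energy profile. Let $N\to\infty$ with $m/N$ converging in $(0,1)$, and let the empirical measure of the reference points converge weakly to $\mathrm{Unif}([0,1]^d)$. There is $\alpha_d>0$ such that
\[
\liminf_{N\to\infty}\Size(q_\alpha)\ge\alpha^{0.99}\qquad\text{for all }0<\alpha<\alpha_d.
\]
\end{theorem}

The proof is in Section \ref{sec:fixedproof}. In every dimension, then, the ratio of the worst-case size to the nominal level is unbounded as $\alpha\to0$.

\section{Applications}\label{sec:applications}

The Gaussian kernel $\exp(-\|R-R'\|^2/(2b^2))$ with bandwidth $b=\sqrt{d/(24t)}$ has profile $1-e^{-ta}$, for which $\kappa=\coth(t/2)$. By Theorem \ref{thm:main}, the hard threshold is asymptotically valid at a level $\alpha\le0.21$ if and only if $\coth(t/2)\ge x_\alpha$. At level $5\%$ this condition reads
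\[
b\ge(0.279\ldots)\sqrt d .
\]
Table \ref{tab} evaluates the limits in Theorems \ref{thm:main} and \ref{thm:threshold} for the sRE and three Gaussian kernels.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
& & & \multicolumn{3}{c|}{$\lim q_\alpha^*/q_\alpha$}\\
Statistic & $\kappa$ & $S(\kappa)$ & $\alpha=0.05$ & $\alpha=0.01$ & $\alpha=0.001$\\ \hline\hline
sRE & 2.414 & 0.120 & 1.055 & 1.278 & 1.677\\ \hline
Gaussian sRMMD, $t=1$ & 2.164 & 0.141 & 1.085 & 1.348 & 1.801\\ \hline
Gaussian sRMMD, $t=1/2$ & 4.083 & 0.043 & 1 & 1.060 & 1.257\\ \hline
Gaussian sRMMD, $t=1/4$ & 8.042 & 0.005 & 1 & 1 & 1.022\\ \hline
\end{tabular}
\caption{The floor $S(\kappa)$ on the limiting worst-case size, and the factor by which the hard threshold must be raised.}\label{tab}
\end{table}

\section{Conclusion and Future Directions}

In high dimension, the critical value of the rank energy is asymptotically valid for the soft rank energy at a level $\alpha<1/2$ exactly when $\alpha\ge0.1202\ldots$ At smaller levels one can raise the threshold by an explicit factor or use the kernel $K^\circ$.

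We have not proved a rate of convergence. The extremal example requires $d^{-1/2}\ll p\ll1$, which suggests that the limit is approached slowly. The exact worst-case size in fixed dimension remains open, as does the limit in Theorem \ref{thm:main} when $\kappa\le1.54$. We have not checked (R1)--(R3) for Halton points in growing dimension. The spherical uniform reference of \cite{hallin} violates (R1) and would need a separate analysis.

\begin{thebibliography}{99}
\bibitem{cghh} V. Chernozhukov, A. Galichon, M. Hallin and M. Henry. Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 2017.
\bibitem{hallin} M. Hallin, E. del Barrio, J. Cuesta-Albertos and C. Matr\'an. Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 2021.
\bibitem{debsen} N. Deb and B. Sen. Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118, 2023.
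\bibitem{masud} S. B. Masud, M. Werenski, J. M. Murphy and S. Aeron. Multivariate rank via entropic optimal transport: sample efficiency and generative modeling. arXiv:2111.00043.
\bibitem{lyu} S. B. Masud, B. Lyu and S. Aeron. Soft and subspace robust multivariate rank tests based on entropy regularized optimal transport. arXiv:2103.08811.
\bibitem{werenski} M. Werenski, S. B. Masud, J. M. Murphy and S. Aeron. On rank energy statistics via optimal transport: continuity, convergence, and change point detection. arXiv:2302.07964.
\bibitem{goldfeld} Z. Goldfeld, K. Kato, G. Rioux and R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683.
\bibitem{ma} Y. Ma, H. Liu and W. Zhuang. Two-sample homogeneity test via entropic optimal transport. arXiv:2606.10767.
\bibitem{zhu} C. Zhu and X. Shao. Interpoint distance based two sample tests in high dimension. arXiv:1902.07279.
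\bibitem{gao} H. Gao and X. Shao. Two sample testing in high dimension via maximum mean discrepancy. arXiv:2109.14913.
\bibitem{yan} J. Yan and X. Zhang. Kernel two-sample tests in high dimension: interplay between moment discrepancy and dimension-and-sample orders. arXiv:2201.00073.
\bibitem{ghosh} A. Ghosh, V. Sherkar, B. Banerjee and A. K. Ghosh. High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.
\bibitem{srb} G. J. Sz\'ekely, M. L. Rizzo and N. K. Bakirov. Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2007.
\bibitem{sb} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 2003.
\bibitem{hajek} J. H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 5, 1960.
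\bibitem{sr} G. J. Sz\'ekely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2014.
\bibitem{rotar} V. I. Rotar'. Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9, 1979.
\bibitem{vz} W. R. van Zwet. \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam, 1964.
\bibitem{dbs} N. Deb, B. B. Bhattacharya and B. Sen. Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.
\end{thebibliography}

\newpage
\centerline{\huge\textbf{Supplement}}

\section{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

We state the intermediate results, deduce the theorem, and then prove each result.

Permuting the observations permutes the rows of $\Pi$. Under the null, the laws of $W$ and $W^\circ$ are therefore unchanged if the entries of $c$ are permuted uniformly at random, independently of the data. We adopt this convention and condition on $\Pi$. Thus, unless stated otherwise, \emph{$\Pi$ is an arbitrary deterministic sequence of doubly stochastic matrices and only $c$ is random}. The hard statistic corresponds to $\Pi=I_N$. We write $\avg$ for an average over one index or over all pairs of indices.

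The integral representation shows that $\gamma$ is increasing and concave, that $\gamma'$ and $\gamma''$ are bounded on $[1/4,\infty)$, and that
\begin{equation}\label{eq:gamma}
a\gamma'(a)\le\gamma(a),\qquad a^2|\gamma''(a)|\le2\gamma(a),\qquad
|\gamma(a)-\gamma(b)|\le\gamma(|a-b|)\lesssim|a-b|^{1/2}.
\end{equation}
We extend $\gamma$ by zero to the negative axis, which preserves the last bound.

For $a\ge0$, let $\phi(a)\in L^2(\mu)$ be the function $t\mapsto1-e^{-ta}$. Then
\[
\gamma(a+b)=\gamma(a)+\gamma(b)-\langle\phi(a),\phi(b)\rangle,\qquad \kappa\|\phi(1)\|^2=\gamma(2).
\]
Since $\sum c_i=0$, we obtain the exact decomposition
\begin{equation}\label{eq:split}
W=W^\circ+\Big\|\sum_ic_i\,\phi(\|r_i\|^2)\Big\|^2 .
\end{equation}

The first lemma compares the fluctuation created by shortening a rank with the resulting decrease in the diagonal of $K^\circ$.

\begin{lemma}\label{lem:radial}
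For $w\in[0,1]$ we have $\kappa\|\phi(w)-\phi(1)\|^2\le\gamma(2)-\gamma(2w)$, with equality at $w=0$.
\end{lemma}

Define
\[
a_i=\|r_i\|^2,\qquad b_i=\sum_k\Pi_{ik}\|u_k\|^2,\qquad w_i=a_i/b_i,
\]
with $w_i=1$ if $b_i=0$. Jensen's inequality gives $w_i\in[0,1]$. Put
\[
\Delta=\gamma(2)-\avg\gamma(2w_i),\qquad \beta=2\gamma'(2),\qquad
\sigma=\beta\sqrt{2/d},\qquad h=\Delta+\sigma .
\]
Then $d^{-1/2}\lesssim h\lesssim1$, and hence $Nh\to\infty$.

Let $B=\Pi D\Pi^\top$, and let $A$ be the Gram matrix of the vectors $\phi(w_i)-\avg\phi(w_j)$. With $g\sim\mathcal N(0,I_N)$, set $Q=g^\top Ag/N$. Lemma \ref{lem:radial} gives
\begin{equation}\label{eq:EQ}
\E Q=\frac{\tr A}{N}\le\avg\|\phi(w_i)-\phi(1)\|^2\le\frac{\Delta}{\kappa}.
\end{equation}

The next two results describe the statistics on the scale $h$, which adapts to $\Pi$.

\begin{proposition}\label{prop:expansion}
Along a regular sequence,
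\[
W^\circ=\gamma(2)-\Delta+\beta\sum_{i\ne j}c_ic_jB_{ij}+o_P(h),\qquad
W=W^\circ+c^\top Ac+o_P(h).
\]
\end{proposition}

\begin{proposition}\label{prop:limit}
Every subsequence of a regular sequence has a further subsequence along which
\[
\frac\sigma h\to s,\qquad \frac{\sqrt2\,\beta\|B\|_F}{Nh}\to\theta,\qquad \frac Qh\Rightarrow V,
\]
with $0\le\theta\le s\le1$. Along it, with $G$ independent of $V$,
\[
\frac{W-\gamma(2)}h\Rightarrow V+\theta G-(1-s),\qquad
\frac{W^\circ-\gamma(2)}h\Rightarrow\theta G-(1-s).
\]
\end{proposition}

For $\Pi=I_N$ we have $\Delta=0$ and $A=0$, and (R2) gives $\theta=s=1$. Both limits are then standard normal, so
\begin{equation}\label{eq:q}
q_\alpha=\gamma(2)+\sigma\,(z_\alpha+o(1)).
\end{equation}

To bound the tails of the other limits, we extend Theorem \ref{thm:sb} to allow an independent Gaussian term.

\begin{lemma}\label{lem:tail}
Let $Q$ be as in Theorem \ref{thm:sb} and independent of $G$. For $\theta\ge0$, $x\ge1.54$ and $z\in\mathbb R$,
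\[
\pr\big(Q+\theta G>x\,\E Q+\theta z\big)\le\max\{S(x),\bar\Phi(z)\}.
\]
\end{lemma}

The last lemma supplies the least favorable distributions.

\begin{lemma}\label{lem:mixture}
\begin{enumerate}
\item[(a)] For every $q$ we have $\Size(q)\ge\pr(W_0>q)$. Likewise, $\Size^\circ(q)$ is at least the value of $\pr(W^\circ>q)$ at $\Pi=I_N$.
\item[(b)] Along a regular sequence, let $p\in(0,1)$ satisfy $p\sqrt d\to\infty$ and $p\to p_\infty<1$, and let $y\to y_\infty\in\mathbb R$. Then
\[
\liminf\Size\big(\gamma(2)(1+py)\big)\ge\pr\big((1-p_\infty)G^2>\kappa(1+y_\infty)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:mixture}(a) and the normal limit of $W_0$ give $\liminf\Size(q_\alpha)\ge\alpha$. With $p=d^{-1/4}$, equation \eqref{eq:q} reads $q_\alpha=\gamma(2)(1+o(p))$. Lemma \ref{lem:mixture}(b) then gives $\liminf\Size(q_\alpha)\ge S(\kappa)$.

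For the upper bound, it suffices to consider an arbitrary sequence $\Pi$ along a subsequence as in Proposition \ref{prop:limit}. Put $v=1-s+sz_\alpha$. By \eqref{eq:q},
\[
\limsup\pr(W>q_\alpha)\le\pr(V+\theta G\ge v).
\]
Fix $1.54\le x<\kappa$ and $0\le z<z_\alpha$. By \eqref{eq:EQ} and $\theta\le s$,
\[
\limsup\Big(x\,\frac{\E Q}h+\theta z\Big)\le\frac x\kappa(1-s)+sz<v .
\]
Choose $v'$ strictly between the last two quantities. The portmanteau theorem and Lemma \ref{lem:tail} give
\[
\pr(V+\theta G\ge v)\le\liminf\pr(Q/h+\theta G>v')\le\max\{S(x),\bar\Phi(z)\}.
\]
Letting $x\uparrow\kappa$ and $z\uparrow z_\alpha$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:radial}}

We may assume $w<1$. Let $\omega$ be the probability measure $(1-e^{-t})^2d\mu(t)/\|\phi(1)\|^2$, and put
\[
\rho(t)=\Big(\frac{e^{-tw}-e^{-t}}{1-e^{-t}}\Big)^2=\Big(\frac{e^{(1-w)t}-1}{e^t-1}\Big)^2 .
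\]
Taking a logarithmic derivative shows that $\rho$ is nonincreasing, because $t/(1-e^{-t})$ is increasing. The function $\coth(t/2)$ is decreasing, and $\int\coth(t/2)\,d\omega=\kappa$. Chebyshev's association inequality therefore gives
\begin{align*}
\gamma(2)-\gamma(2w)&=\int(e^{-tw}-e^{-t})^2\coth\frac{(1-w)t}2\,d\mu
\ \ge\ \|\phi(1)\|^2\int\rho(t)\coth\frac t2\,d\omega\\
&\ge\kappa\|\phi(1)\|^2\int\rho\,d\omega=\kappa\|\phi(w)-\phi(1)\|^2 .
\end{align*}
Both inequalities are equalities at $w=0$. \qed

\subsection{Quadratic Forms in the Labels}

Propositions \ref{prop:expansion} and \ref{prop:limit} use the following lemma. Part (c) combines H\'ajek's coupling \cite{hajek}, the $U$-centering of \cite{sr} and the invariance principle for multilinear forms \cite{rotar}.

\begin{lemma}\label{lem:perm}
Let $N\to\infty$ with $m/N$ bounded away from $0$ and $1$. Let $H$ be a symmetric matrix with zero diagonal and rows $H_i$.
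\begin{enumerate}
\item[(a)] For vectors $y_i$ in a Hilbert space,
\[
\E\Big\|\sum c_iy_i\Big\|^2\lesssim\avg\|y_i\|^2,\qquad
\E\Big\|\sum(c_i^2-\tfrac1N)y_i\Big\|^2\lesssim\frac1N\avg\|y_i\|^2 .
\]
\item[(b)] $\E(c^\top Hc)^2\lesssim\|H\|_F^2/N^2$.
\item[(c)] Suppose that $\|H\|_F=O(N)$, $\max_i\|H_i\|=o(N)$ and $\|H\one\|=o(N^{3/2})$. Then the difference of the characteristic functions of $c^\top Hc$ and $g^\top Hg/N$ tends to zero pointwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|c_i|\lesssim N^{-1/2}$. If $e$ is a uniformly permuted vector with sum zero, then
\[
\E\Big\|\sum e_iy_i\Big\|^2=\frac{\|e\|^2}{N-1}\sum\|y_i-\avg y_j\|^2 .
\]
This proves (a).

For (b), the relation $\sum c_i=0$ gives
\[
(N-2)\,\E c_1^2c_2c_3=-\E c_1^2c_2(c_1+c_2),\qquad (N-3)\,\E c_1c_2c_3c_4=-3\,\E c_1^2c_2c_3 .
\]
These two moments are thus $O(N^{-3})$ and $O(N^{-4})$. Expanding the square yields
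\[
\E(c^\top Hc)^2\lesssim N^{-2}\|H\|_F^2+N^{-3}\sum_i\Big(\sum_j|H_{ij}|\Big)^2+N^{-4}\Big(\sum_{i,j}|H_{ij}|\Big)^2,
\]
and Cauchy--Schwarz gives (b).

For (c), let the $\xi_i$ be independent, equal to $\sqrt{n/m}$ with probability $m/N$ and to $-\sqrt{m/n}$ otherwise. They are bounded, with mean $0$ and variance $1$. Construct $\sqrt N c$ from $\xi$ by switching a uniformly chosen smallest set of coordinates so that exactly $m$ are positive. The pairs $(c_i,\xi_i)$ are exchangeable, and $\pr(\sqrt Nc_1\ne\xi_1)\le N^{-1/2}$. Hence $\eta_{ij}=c_ic_j-\xi_i\xi_j/N$ satisfies $\E\eta_{12}^2\lesssim N^{-5/2}$.

Let $\tilde H$ be the orthogonal projection of $H$ onto the symmetric matrices with zero diagonal and zero row sums. The vanishing row sums give
\[
\E\Big(\sum_{i\ne j}\tilde H_{ij}\eta_{ij}\Big)^2
=\|\tilde H\|_F^2\big(2\E\eta_{12}^2-4\E\eta_{12}\eta_{13}+2\E\eta_{12}\eta_{34}\big)
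\le8\|H\|_F^2\,\E\eta_{12}^2\to0 .
\]
The off-diagonal entries of $H-\tilde H$ have the form $v_i+v_j$ for some $v\in\mathbb R^N$, and
\[
2(N-2)\|v\|^2\le\|H-\tilde H\|_F^2=2\langle v,H\one\rangle .
\]
So $\|H-\tilde H\|_F\lesssim\|H\one\|/\sqrt N=o(N)$. This part of $H$ is negligible in $c^\top Hc$ by (b), and in $\xi^\top H\xi/N$ by independence. We conclude that $c^\top Hc-\xi^\top H\xi/N\to0$ in $L^2$.

Finally, replace the $\xi_i$ by the $g_i$ one at a time. The form is affine in the $i$th variable, with a coefficient whose $L^4$ norm is $O(\|H_i\|/N)$. The first two moments of $\xi_i$ and $g_i$ agree. By Taylor's formula, the characteristic function at a fixed point changes in total by $O(N^{-3}\sum_i\|H_i\|^3)=o(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:expansion}}

Concavity gives $\Delta\ge\beta\avg(1-w_i)$. Since $\Pi$ is doubly stochastic, Jensen's inequality and (R1) bound the moments of $b_i-1$ and of $B_{ij}$. Using also $|a_i-1|\le(1-w_i)+|b_i-1|$, we get
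\begin{equation}\label{eq:basic}
\avg(1-w_i)\lesssim h,\quad \avg(b_i-1)^2\lesssim d^{-1},\quad
\avg|a_i-1|\lesssim h,\quad \avg B_{ij}^4\lesssim d^{-2}.
\end{equation}

\paragraph{Step 1: overlap between rows.} Let $M=\Pi\Pi^\top$, so that $\langle r_i,r_j\rangle=M_{ij}+B_{ij}$. We claim that
\begin{equation}\label{eq:M}
N^{-2}\sum_{i\ne j}M_{ij}\lesssim\frac hN+\frac1{d^2}=o(h^2).
\end{equation}
The matrices $M$ and $M'=\Pi^\top\Pi$ are doubly stochastic and have the same trace. Their off-diagonal sums therefore agree. By \eqref{eq:basic},
\[
\frac12\sum_{k,l}M'_{kl}\|u_k-u_l\|^2=\sum_i(b_i-a_i)\lesssim Nh .
\]
So the pairs with $\|u_k-u_l\|\ge1$ contribute $O(Nh)$ to the off-diagonal sum of $M'$. For $k\ne l$ we have $\|u_k-u_l\|^2=2+D_{kk}+D_{ll}-2D_{kl}$. For each remaining pair, one of these three entries of $D$ exceeds $1/4$ in absolute value. By (R1) there are $O(N^2/d^2)$ such pairs, and each contributes at most $1$. This proves \eqref{eq:M}.

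\paragraph{Step 2: the off-diagonal part of $W^\circ$.} For $y\ge0$ and $v\in\mathbb R$,
\begin{equation}\label{eq:pointwise}
|\gamma(y)-\gamma(y-2v)-\beta v|^2\lesssim v^4+v^2\min\{1,(y-2)^2\}+|v|\,1_{\{y<1/2\}} .
\end{equation}
If $y\ge1/2$ and $|v|\le1/8$, this follows from the mean value theorem. In the other cases it follows from the bound $O(|v|+v^2)$ given by \eqref{eq:gamma}.

Put $y_{ij}=a_i+a_j$. Then
\[
K^\circ(r_i,r_j)=\gamma(y_{ij})-\gamma(y_{ij}-2B_{ij}-2M_{ij}).
\]
By \eqref{eq:gamma}, deleting $M_{ij}$ causes a squared error $O(M_{ij})$. By \eqref{eq:basic}, we have $\avg\min\{1,(y_{ij}-2)^4\}\lesssim h$. The inequality $y_{ij}<1/2$ requires both $a_i<1/2$ and $a_j<1/2$, so it holds for a fraction $O(h^2)$ of the pairs. Combining \eqref{eq:M}, \eqref{eq:pointwise} and H\"older's inequality gives
\[
N^{-2}\sum_{i\ne j}\big(K^\circ(r_i,r_j)-\beta B_{ij}\big)^2
\lesssim o(h^2)+d^{-2}+d^{-1}h^{1/2}+d^{-1/2}h^{3/2}.
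\]
Since $h\gtrsim d^{-1/2}$, the last three terms are $O(d^{-1/4}h^2)$. Lemma \ref{lem:perm}(b) now shows that the off-diagonal part of $W^\circ$ is $\beta\sum_{i\ne j}c_ic_jB_{ij}+o_P(h)$.

\paragraph{Step 3: the diagonal part of $W^\circ$.} This part is $\sum c_i^2\gamma(2a_i)$. We have $|\gamma(2a_i)-\gamma(2)|^2\lesssim|a_i-1|$. By Lemma \ref{lem:perm}(a), the sum differs from $\avg\gamma(2a_i)$ by $O_P(\sqrt{h/N})=o_P(h)$.

Let $\psi(w)=2w\gamma'(2w)$, with $\psi(0)=0$. This function is bounded on $[0,1]$ and smooth near $1$, so $|\psi(w)-\beta|\lesssim1-w$. Uniformly in $w\in[0,1]$ and $b\ge0$,
\[
\gamma(2wb)-\gamma(2w)=\psi(w)(b-1)+O((b-1)^2).
\]
For $b\ge1/2$ this is Taylor's formula, since \eqref{eq:gamma} gives
\begin{equation}\label{eq:second}
w^2|\gamma''(2wb)|\le\frac{\gamma(2b)}{2b^2}\lesssim1 .
\end{equation}
For $b<1/2$ all terms are bounded and $(b-1)^2\ge1/4$. Averaging, and using \eqref{eq:basic}, Cauchy--Schwarz and (R3), we obtain
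\[
\avg\gamma(2a_i)-\avg\gamma(2w_i)=\beta\,\frac{\tr D}N+O\big(\sqrt{h/d}\big)+O(1/d)=o(h).
\]
This proves the expansion of $W^\circ$.

\paragraph{Step 4: the radial part.} We have $\|\partial_b\phi(wb)\|^2=w^2|\gamma''(2wb)|$. By \eqref{eq:second} and the same two cases, $\|\phi(wb)-\phi(w)\|\lesssim|b-1|$. Lemma \ref{lem:perm}(a), \eqref{eq:basic} and \eqref{eq:EQ} then give
\[
\Big\|\sum c_i\big(\phi(a_i)-\phi(w_i)\big)\Big\|=O_P(d^{-1/2})=o_P(\sqrt h),\qquad
\Big\|\sum c_i\phi(w_i)\Big\|^2=c^\top Ac=O_P(h).
\]
Substituting into \eqref{eq:split} proves the expansion of $W$. \qed

\subsection{Proof of Proposition \ref{prop:limit}}

Put $\bar A=A/(Nh)$ and $\bar B=\beta B/(Nh)$. Since $\|\Pi\|_{op}\le1$, conditions (R2) and (R3) and inequality \eqref{eq:EQ} give
\[
\|\bar A\|_F\le\tr\bar A\le1,\qquad
\sqrt2\,\|\bar B\|_F\le(1+o(1))\frac\sigma h,\qquad \|\bar B\|_{op}\to0 .
\]
This proves that the subsequence exists and that $\theta\le s$.

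We next pass to Gaussian forms. The matrix $A$ is positive semidefinite with bounded diagonal, and $A\one=0$. Hence each row of $A$, and also its diagonal, has squared norm $O(\tr A)=O(Nh)=o(N^2h^2)$. Each row of $B$ has norm at most $\|B\|_{op}=o(Nh)$. The vector $B\one$ and the diagonal of $B$ have norm at most $\sqrt N\|B\|_{op}$. The off-diagonal part of $(A+\beta B)/h$ therefore satisfies the hypotheses of Lemma \ref{lem:perm}(c).

Moreover, by \eqref{eq:basic},
\[
\sum_iB_{ii}^2\le\sqrt N\Big(\sum_{i,j}B_{ij}^4\Big)^{1/2}\lesssim\frac{N^{3/2}}d=o(N^2h^2).
\]
It follows that the diagonal terms $\sum(c_i^2-1/N)A_{ii}$ and $N^{-1}\sum(g_i^2-1)(A_{ii}+\beta B_{ii})$ are $o_P(h)$. By Proposition \ref{prop:expansion}, $(W-\gamma(2)+\Delta)/h$ has the same limit in distribution as
\[
g^\top\bar Ag+(g^\top\bar Bg-\tr\bar B).
\]

It remains to separate these two forms. Choose integers $\ell\le N$ with $\ell\to\infty$ and $\ell\|\bar B\|_{op}^2\to0$. Let $J$ be the projection onto the span of $\ell$ leading eigenvectors of $\bar A$, and let $J'=I_N-J$. Then
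\[
\|\bar A-J\bar AJ\|_F^2\le\frac{(\tr\bar A)^2}\ell\to0,\qquad
\|\bar B-J'\bar BJ'\|_F\le2\sqrt\ell\,\|\bar B\|_{op}\to0 .
\]
For symmetric $C$ we have $\operatorname{Var}(g^\top Cg)=2\|C\|_F^2$. The two centered forms can thus be replaced by those of $J\bar AJ$ and $J'\bar BJ'$, which are independent. The second has variance tending to $\theta^2$, and its eigenvalues tend uniformly to zero. It converges to $\theta G$ by Lyapunov's theorem, or trivially if $\theta=0$.

Since $\Delta/h\to1-s$, this proves the limit for $W$. The same argument without $A$ proves the limit for $W^\circ$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

For $\theta=0$ the claim follows from Theorem \ref{thm:sb}. By scaling we may therefore take $\theta=1$. Define $\zeta$ by $\bar\Phi(\zeta)=S(x)$. Let $f$ be the $\chi_1^2$ density, and put $\ell=f(x)/\Phi'(\zeta)>0$.

We first show that $G$ is stochastically dominated by $\zeta+\ell(G'^2-x)$. This is a tangent-line form of van Zwet's convex ordering of gamma laws \cite{vz}, and we give a direct proof. The claim is that
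\[
\Psi(y)=S(y)-\bar\Phi(\zeta+\ell(y-x))
\]
is nonnegative. We have $\Psi>0$ on $(-\infty,0]$, $\Psi(\infty)=0$ and $\Psi(x)=\Psi'(x)=0$. On $(0,\infty)$, the sign of $-\Psi'$ is that of
\[
\log\frac{f(y)}{\ell\,\Phi'(\zeta+\ell(y-x))}
=-\frac12\log y-\frac y2+\frac12\big(\zeta+\ell(y-x)\big)^2+\text{const}.
\]
This function is strictly convex, tends to $+\infty$ at both ends and vanishes at $x$. Let $y_1\le y_2$ be its zeros. Then $\Psi$ decreases on $(0,y_1)$, increases on $(y_1,y_2)$ and strictly decreases to $0$ on $(y_2,\infty)$. In particular $\Psi(y_2)>0$. Hence $x=y_1$, and $\Psi\ge0$ everywhere.

Applying Theorem \ref{thm:sb} to the form $Q+\ell G'^2$ gives
\[
\pr(Q+G>x\,\E Q+\zeta)\le\pr\big(Q+\ell G'^2>x(\E Q+\ell)\big)\le S(x).
\]
This proves the lemma for $z\ge\zeta$. For $z<\zeta$, put $Y=Q-x\,\E Q$ and use the identity
\[
\frac{\pr(Y+G>z)-\bar\Phi(z)}{\Phi'(z)}=\E\int_0^Ye^{zv-v^2/2}\,dv .
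\]
The oriented integral is nondecreasing in $z$ for either sign of $Y$. Its expectation is nonpositive at $z=\zeta$, and hence for all $z<\zeta$. \qed

\subsection{Proof of Lemma \ref{lem:mixture}}\label{sec:mixture}

Fix $N,d,\varepsilon$ and $p\in[0,1)$, and consider
\[
P_L=(1-p)\,\mathcal N(0,L^2I_d)+p\,\mathcal N(0,L^{-2}I_d).
\]
Let $\mathcal I$ be the set of indices drawn from the second component. We couple the samples for all $L$ by writing $Z_i=Le_i$ for $i\notin\mathcal I$ and $Z_i=e_i/L$ for $i\in\mathcal I$, with independent standard Gaussian vectors $e_i$.

The entropy term in \eqref{eq:eot} is bounded. Every limit point of $\Pi$ as $L\to\infty$ therefore maximizes
\[
\sum_{i\notin\mathcal I}\sum_k\Pi_{ik}\langle e_i,U_k\rangle
\]
over doubly stochastic matrices. Because the $U_k$ are distinct, there is almost surely a unique best injective assignment of the indices outside $\mathcal I$ to reference points. By Birkhoff's theorem, the limiting rows outside $\mathcal I$ follow this assignment.

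For $i,j\in\mathcal I$, the ratio $\Pi_{ik}/\Pi_{jk}$ is proportional, as a function of $k$, to $e^{\langle Z_i-Z_j,U_k\rangle/\varepsilon}$, which tends to $1$. The limiting rows in $\mathcal I$ are thus equal to each other, and so they are uniform on the $|\mathcal I|$ unassigned columns. This determines the limit $\Pi^\infty$. Since $W$ is continuous in $\Pi$, Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\Size(q)\ge\pr\big(W(\Pi^\infty)>q\big),
\end{equation}
and the same holds for $W^\circ$. For $p=0$ the limit is a permutation matrix, which proves (a).

In (b) we have $Np\to\infty$, so $N_0=|\mathcal I|$ satisfies $N_0/(Np)\to1$ in probability. After conditioning, it suffices to treat deterministic sequences of matrices of the form $\Pi^\infty$ with $N_0\sim Np$.

Outside $\mathcal I$ we have $w_i=1$. On $\mathcal I$, the quantities $a_i,b_i,w_i$ take common values $a,b,w$. Summing over the unassigned columns and using H\"older's inequality with (R1), we find
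\[
a=\frac1{N_0}+\frac1{N_0^2}\sum_{k,l}D_{kl}\lesssim\frac1{N_0}+(pd)^{-1/2}\to0,\qquad
|b-1|=\frac1{N_0}\Big|\sum_kD_{kk}\Big|\lesssim(pd^2)^{-1/4}\to0 .
\]
Thus $w\to0$ and $h\sim\Delta\sim\gamma(2)p$, so that $s=\theta=0$. The matrix $A$ has rank one, and $Q$ has the law of
\[
\frac{N_0}N\Big(1-\frac{N_0}N\Big)\|\phi(w)-\phi(1)\|^2G^2 .
\]
Here $\|\phi(w)-\phi(1)\|^2\to\gamma(2)/\kappa$. Proposition \ref{prop:limit} gives
\[
\frac{W-\gamma(2)}{\gamma(2)p}\Rightarrow\frac{1-p_\infty}\kappa G^2-1 .
\]
Together with \eqref{eq:fatou}, this proves (b). \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:thresholdproof}

By \eqref{eq:q}, $q_\alpha\to\gamma(2)$. For $y>\kappa$ put $p=(y-\kappa)/(2y)\in(0,1/2)$.

\paragraph{Upper bound.} Fix $y>x$, so that $y>1.54$ and $S(y)<\alpha$. For $w\in[0,1]$ let
\[
F(w)=\gamma(2w)+y\,\|\phi(w)-(1-p)\phi(1)\|^2 .
\]
Since $2y(1-p)=\kappa+y$ and $\kappa\|\phi(1)\|^2=\gamma(2)$, we have $F(0)=\gamma(2)\tau(y)$ and
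\[
F(w)-F(0)=\Big[\gamma(2w)+\kappa\|\phi(w)-\phi(1)\|^2-\gamma(2)\Big]
+(y-\kappa)\big\langle\phi(w),\phi(w)-\phi(1)\big\rangle .
\]
The bracket is nonpositive by Lemma \ref{lem:radial}. The last term is nonpositive because $0\le\phi(w)\le\phi(1)$ pointwise. The variance of the vectors $\phi(w_i)$ equals $\E Q$ and is at most their mean squared distance from $(1-p)\phi(1)$. Hence, for every $\Pi$,
\[
\gamma(2)-\Delta+y\,\E Q\le\avg F(w_i)\le\gamma(2)\tau(y).
\]
Theorem \ref{thm:sb} gives $\pr\big(\gamma(2)-\Delta+Q>\gamma(2)\tau(y)\big)\le S(y)$.

Since $h$ is bounded and $\sigma\to0$, Proposition \ref{prop:limit} shows that $W$ and $\gamma(2)-\Delta+Q$ have the same subsequential limits in distribution. Therefore $\limsup\Size(q)\le S(y)<\alpha$ for every fixed $q>\gamma(2)\tau(y)$. Letting $y\downarrow x$ yields $\limsup q_\alpha^*\le\gamma(2)\tau(x)$.

\paragraph{Lower bound.} Lemma \ref{lem:mixture}(a) gives $q_\alpha^*\ge q_\alpha$. This suffices when $x=\kappa$, because $\tau(\kappa)=1$. Otherwise fix $\kappa<y<x_\alpha$. A direct calculation gives
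\[
\tau(y)=1+p\Big(\frac{(1-p)y}\kappa-1\Big).
\]
By Lemma \ref{lem:mixture}(b), $\liminf\Size(\gamma(2)\tau(y))\ge S(y)>\alpha$. Letting $y\uparrow x_\alpha$ yields $\liminf q_\alpha^*\ge\gamma(2)\tau(x)$. \qed

\section{Proof of Theorem \ref{thm:repair}}\label{sec:repairproof}

(a) By \eqref{eq:gamma}, the derivative of $v\mapsto\gamma(v^2)$ on $(0,\infty)$ is at most $2\gamma(v^2)/v\lesssim1$. So $K^\circ$ is Lipschitz in each argument. Next,
\[
K^\circ(r,r')=\int e^{-t\|r\|^2}e^{-t\|r'\|^2}\big(e^{2t\langle r,r'\rangle}-1\big)\,d\mu(t).
\]
For a finite signed measure $\nu$ with compact support, it follows that
\[
\iint K^\circ\,d\nu\,d\nu=\int\sum_{j\ge1}\frac{(2t)^j}{j!}
\Big\|\int r^{\otimes j}e^{-t\|r\|^2}d\nu(r)\Big\|^2d\mu(t)\ge0 .
\]
If this quantity vanishes, then for some $t>0$ all moments of $\|r\|^2e^{-t\|r\|^2}d\nu(r)$ vanish. By the Weierstrass theorem, $\nu$ is concentrated at the origin. If $\nu$ is a difference of probability measures, its total mass is zero, and so $\nu=0$.

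(b) Along any subsequence as in Proposition \ref{prop:limit}, equation \eqref{eq:q} gives
\[
\limsup\pr(W^\circ>q_\alpha)\le\pr(\theta G\ge1-s+sz_\alpha)\le\alpha .
\]
The last step holds because $1-s+sz_\alpha$ is positive and at least $\theta z_\alpha$. The matching lower bound follows from Lemma \ref{lem:mixture}(a) and the normal limit of $W^\circ$ at $\Pi=I_N$. \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixedproof}

We work with $T=\sqrt{d/12}\,W=\frac{mn}N\mathtt{sRE}^2$ and its hard version $T_0$. Let $U,U'$ be independent and uniform on the cube. Put $a(x)=\E\|x-U'\|$ and $m_d=\E\|U-U'\|$. Under our hypotheses the null limit of the rank energy is known (\cite{debsen}; see also \cite[Theorem 4.2]{dbs}). It is
\[
T_0\Rightarrow T_\infty=\sum_j\lambda_jG_j^2,
\]
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ are the summable eigenvalues of the kernel $a(x)+a(y)-\|x-y\|-m_d$ on $L^2([0,1]^d)$. Let $t_\alpha$ be the upper $\alpha$-quantile of $T_\infty$. The hard critical values for $T_0$ converge to $t_\alpha$.

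\paragraph{Step 1: two clusters.} Let $P_L$ be the equal mixture of the Gaussians with means $\pm(L,0,\dots,0)$ and covariance $L^{-2}I_d$. Let $\mathcal I$ index the observations in the positive cluster. As in Section \ref{sec:mixture}, in every limit point as $L\to\infty$ each cluster has a single soft rank, which we call $R_+$ or $R_-$. The first coordinate of $R_+$ is the average of the $|\mathcal I|$ largest first coordinates of the reference points, and that of $R_-$ is the average of the others. At such a limit point,
\[
T=2\|R_+-R_-\|\Big(\sum_{i\in\mathcal I}c_i\Big)^2 .
\]
As $N\to\infty$, the two averages tend to $3/4$ and $1/4$ in probability, and $\sum_{i\in\mathcal I}c_i\Rightarrow G/2$. By Fatou's lemma,
\begin{equation}\label{eq:twocluster}
\liminf\Size(q_\alpha)\ge\pr(G^2/4>t_\alpha)=S(4t_\alpha).
\end{equation}

\paragraph{Step 2: the top eigenvalue.} We claim that $\lambda_1<0.246$. For $d=1$, $T_\infty$ is twice the integral of a squared Brownian bridge, so $\lambda_1=2/\pi^2<0.246$.

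For $d\ge2$, let $e=(U-U')/\|U-U'\|$. The Poincar\'e inequality on the cube has constant $\pi^{-2}$, so
\[
\sum_j\lambda_j^2=\E\operatorname{Var}\big(\|U-U'\|-a(U)\,\big|\,U'\big)
\le\frac{\E\|e-\E[e|U]\|^2}{\pi^2}=\frac{1-\E\|\E[e|U]\|^2}{\pi^2}.
\]
By symmetry, $\E\langle U-\frac12\one,e\rangle=m_d/2$. Cauchy--Schwarz then gives $\E\|\E[e|U]\|^2\ge3m_d^2/d$. Averaging over pairs of coordinates and using the concavity of the square root shows that $m_d/\sqrt d\ge m_2/\sqrt2$. The mean distance in the unit square is
\[
m_2=\frac{2+\sqrt2+5\log(1+\sqrt2)}{15}>0.52 .
\]
Therefore $\lambda_1^2\le(1-1.5\cdot0.52^2)/\pi^2<0.246^2$.

\paragraph{Step 3: comparison of tails.} By Step 2, $\E e^{T_\infty/0.492}<\infty$. Markov's inequality gives $t_\alpha\le0.492\log(1/\alpha)+O(1)$, with a constant depending on $d$. Since $\log S(x)\sim-x/2$ as $x\to\infty$, the right side of \eqref{eq:twocluster} is at least $\alpha^{0.984+o(1)}$ as $\alpha\to0$. \qed

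\section{Proofs of Propositions \ref{prop:iid}, \ref{prop:mean} and \ref{prop:growth}}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Each $D_{kl}$ is a sum of $d$ independent centered variables bounded by $3/d$. So $\E D_{kl}^4\lesssim d^{-2}$, and Markov's inequality gives (R1).

The average of $dD_{kl}^2$ over $k\ne l$ is a $U$-statistic with mean $1$ and variance $O(1/N)$. The diagonal contributes $O_P(N/d)$ to $\|D\|_F^2$. This gives (R2).

For (R3), we have $\tr D=O_P(\sqrt{N/d})$ and $\max_k|D_{kk}|=O_P(N^{1/4}d^{-1/2})$. Let $D'$ be the off-diagonal part of $D$. In the expansion of $\E\tr(D'^4)$, each term with four distinct indices equals $\tr((I_d/d)^4)=d^{-3}$. The other $O(N^3)$ terms are each $O(d^{-2})$. Hence
\[
\|D'\|_{op}=O_P\big(Nd^{-3/4}+N^{3/4}d^{-1/2}\big)=o_P(N/\sqrt d).
\]

For any $\delta>0$, the three conditions thus hold with deterministic bounds on events of probability at least $1-\delta$. The limits in the theorems are uniform on these events, since otherwise one could select a regular sequence that violates them.
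\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
For uniformly permuted labels, $\E c_ic_j=-1/(N(N-1))$ when $i\ne j$. So the conditional mean of $W$ given $\Pi$ is $\sum_{i,j}\|r_i-r_j\|/(N(N-1))$. Since $r_i-r_j=\sum_{k,l}\Pi_{ik}\Pi_{jl}(u_k-u_l)$, the triangle inequality and the unit column sums of $\Pi$ give
\[
\sum_{i,j}\|r_i-r_j\|\le\sum_{k,l}\|u_k-u_l\| . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
By Hoeffding's inequality, $\max_{k,l}|D_{kl}|=O_P(\sqrt{\log N/d})=o_P(1/N)$. We may therefore fix reference points for which this maximum is $o(1/N)$. All distances between distinct $u_k$ are then $\sqrt2+o(1/N)$, uniformly. Lemma \ref{lem:perm}(b) gives $W_0=\sqrt2+o_P(1/N)$, and so $q_\alpha=\sqrt2+o(1/N)$.

Apply \eqref{eq:fatou} with $p=2/N$. With probability tending to $2e^{-2}\cdot\frac12=e^{-2}$, the set $\mathcal I$ consists of exactly two indices, both from the same sample. Assigning the leftover reference points to $\mathcal I$ in uniformly random order produces a statistic with the law of $W_0$. On the event just described, $W(\Pi^\infty)$ is obtained from this statistic by replacing two reference points by their midpoint. The midpoint is at distance $\sqrt{3/2}+o(1/N)$ from every other $u_k$. Since $c_i=\pm N^{-1/2}$, the replacement increases the statistic by
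\[
\frac{2\sqrt2}N+\frac8N\Big(\sqrt{3/2}-\sqrt2\Big)+o(1/N)=\frac{4\sqrt6-6\sqrt2+o(1)}N .
\]
As $4\sqrt6>6\sqrt2$, the test rejects on this event, apart from a set of probability $o(1)$.
\end{proof}

\end{document}
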